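# Envy-freeness up to One Item for Arbitrary Valuations with $O(n^{4/3})$ Unallocated Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of indivisible items among $n$ agents whose valuations are arbitrary set functions. Existing results for broad non-monotone classes relax *envy-freeness-up-to-one-item* (EF1) by removing an item from each of the two compared bundles. They also require valuations of constant sign, identical valuations, or a prime-power number of agents. We show that EF1 itself is attainable without these assumptions if a few items may remain unallocated. Every instance has an EF1 partial allocation that omits $O(n^{4/3})$ items, however many items there are. With $d$ distinct valuations, omitting $3n(2d+1)$ items suffices. These results are existential and impose no connectivity constraints. The proof combines a Borsuk–Ulam argument over a large prime with a spectral condition that forces a perfect matching between agents and bundles. We also prove that removing chores is indispensable even when all values are non-negative. For three agents and $m$ items, with $m$ large, removing goods alone can fail even if a constant fraction of the items may be removed and a constant fraction may be left unallocated.

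## 1 Introduction

An allocation of indivisible items is *envy-free* if nobody prefers another agent's bundle to her own. Since one contested item already rules this out, the standard goal is *envy-freeness-up-to-one-item* (EF1) [Lipton et al. 2004; Budish 2011]. It asks that any envy vanish once a single item is disregarded, either a good in the envied bundle or a chore in the envious agent's bundle.

EF1 is always achievable when each agent can classify the items as goods and chores in advance [Aziz et al. 2022; Bhaskar et al. 2021]. The problem is much harder when the effect of an item depends on the bundle containing it, as with cut or density functions of graphs. Bilò, Loebl and Vinci [2025] approached this setting through a weaker guarantee, $\mathrm{EF1}^c_g$, which permits one removal from each bundle simultaneously. They proved that it can be met if the valuations are all non-negative or all non-positive. They asked what happens for EF1, and what happens without the sign restriction.

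We address both questions at once, by keeping EF1 and relaxing completeness. Donating a few items is a familiar device for monotone valuations [Chaudhury et al. 2021]. There, the donation stays small because an unenvied agent can accept another item without loss. For arbitrary valuations this argument fails, and the usual procedures may stop with almost everything unallocated. We are not aware of a published bound, independent of the number of items, on how many must be donated to obtain EF1.

### Our Contribution.

*Results for arbitrary valuations:* For every number $n$ of agents and all valuations, there is an EF1 partial allocation with $O(n^{4/3})$ unallocated items (Theorem 3.2). If only $d$ distinct valuations occur, at most $3n(2d+1)$ items are left out (Theorem 3.1). In these allocations each bundle has at most one designated item, and no other item is ever removed. Moreover, each agent either always disregards the designated item of the other bundle, or always disregards her own.

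The proof has three ingredients. First, we arrange fractional bundles on a long cycle of prime length, so that any $n$ consecutive bundles are disjoint and, on average, omit few items. This removes any arithmetic condition on $n$. Second, we use a common cutoff to decide which agents remove goods and which remove chores. This is what yields one removal instead of two. Third, since that decision is discontinuous, we absorb its error with a reserve of $O(n^{2/3})$ agents. Their options are forced to form an expander by a topological argument about low-rank matrices.

*Results for non-negative valuations:* If agents share a non-negative valuation, a complete EF1 allocation exists in which only goods are removed [Hosseini et al. 2025]. We show that this does not extend to heterogeneous valuations, even approximately (Theorem 4.1). There is a constant $\delta>0$ such that, for all large $m$, some instance with three agents and $m$ items has no allocation that omits at most $\delta m$ items and is envy-free up to $\delta m$ goods. Thus the removal of a chore cannot be dispensed with, either in the theorem of Bilò et al. or in ours.

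| Valuations | Agents | Guarantee | Unallocated items | Source |
|---|---|---|---|---|
| Non-negative or non-positive | any $n$ | $\mathrm{EF1}^c_g$ | $0$ | Bilò et al. |
| Arbitrary, identical | any $n$ | $\mathrm{EF1}^c_g$ | $0$ | Dupré la Tour and Igarashi |
| Arbitrary | prime power | $\mathrm{EF1}^c_g$ | $0$ | Dupré la Tour and Igarashi |
| Arbitrary | $2$ | EF1 | $0$ | Bérczi et al. |
| **Arbitrary, $d$ distinct** | **any $n$** | **EF1** | $3n(2d+1)$ | **Theorem 3.1** |
| **Arbitrary** | **any $n$** | **EF1** | $O(n^{4/3})$ | **Theorem 3.2** |

*Table 1: Existence results for non-monotone valuations. Bold rows are proved here.*

**Further Related Work.** Bérczi et al. [2024] obtain complete EF1 allocations for two agents with arbitrary valuations, and Shah and Verma [2026] do so for Boolean valuations. The closest general results are those of Dupré la Tour and Igarashi [2026] in Table 1. Cookson et al. [2026] strengthen both to balanced allocations. Our comparison is with the main text of that paper, which also announces a separate addendum. The restriction to prime powers is typical of topological methods in envy-free division [Avvakumov and Karasev 2021].

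The idea of replacing $n$ parts by a cycle of large prime length, with each object appearing at positions at least $n$ apart, is due to Frick and Soberón [2020], in work on the topological Tverberg problem. We do not use their connectivity theorem. We need to control the number of omitted items, and we prove the required statement directly (Lemma 3.1). Setting aside a flexible reserve follows the absorption method of Rödl et al. [2006], and deducing expansion from eigenvalues goes back to Tanner [1984].

## 2 Model and Definitions

An instance consists of a set $N=[n]$ of agents, a set $M$ of $m\ge1$ items, and valuations $v_i:2^M\to\mathbb Z$ with $v_i(\emptyset)=0$. Only the order that $v_i$ induces on bundles matters, so real-valued valuations are covered as well. A valuation is *non-negative* if it takes no negative value.

A *partial allocation* is a tuple $(A_1,\dots,A_n)$ of pairwise disjoint, possibly empty, subsets of $M$. Items in none of them are *unallocated*. If there are no such items, the allocation is *complete*.

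**Envy-freeness.** A partial allocation is:

- *EF1* if, whenever $v_i(A_i)<v_i(A_j)$, some $x\in A_i\cup A_j$ satisfies $v_i(A_i\setminus\{x\})\ge v_i(A_j\setminus\{x\})$;
- $\mathrm{EF1}^c_g$ if every such envy can be eliminated by removing at most one item from $A_i$ and at most one from $A_j$;
- *envy-free up to $k$ goods* if, for all $i,j$, some $X\subseteq A_j$ with $|X|\le k$ satisfies $v_i(A_i)\ge v_i(A_j\setminus X)$.

**Notation.** For $r\in\mathbb R$, let $r_+=\max\{r,0\}$ and $\langle r\rangle=\min\{r_+,1\}$.

## 3 Arbitrary Valuations

Let $d$ be the number of distinct valuations. Choose $V>\max_{i,S}|v_i(S)|$ and put $Q=[-V,V]^d$. A point $t\in Q$ gives a *threshold* to each distinct valuation, and $t_i$ denotes the threshold of agent $i$'s valuation. Fix an odd prime $p>n$, which will eventually be taken large in terms of $n$ and $m$.

### 3.1 Schedules and Tests

Call the elements of $\mathbb Z_p$ *slots*. A *window* is a set of $n$ cyclically consecutive slots. For $\varphi:\mathbb Z_p\to\mathbb R$, let $\mathbb E\varphi$ be its average over all slots and $\mathbb E_W\varphi$ its average over a window $W$.

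A *track* is a function $\mathbb Z_p\to[0,1]$ that is positive on at most one slot of each window. It *misses* a window if it takes the value $1$ nowhere in that window. A *schedule* $y=(y_x)_{x\in M}$ consists of one track per item. Its *loss* is the number of pairs $(x,W)$ such that $y_x$ misses $W$. The group $\mathbb Z_p$ acts on the space $\mathcal Y$ of schedules by shifting slots, and acts trivially on $Q$.

**Lemma 3.1.** *Every free $\mathbb Z_p$-CW complex of dimension $e$ has a continuous equivariant map to $\mathcal Y$ whose values all have loss at most $3n(e+m)$.*

A *test of cost $c$* is a continuous equivariant map from $\mathcal Y\times Q$ to a cone $\mathcal K$ in a finite-dimensional orthogonal representation of $\mathbb Z_p$. We require $\mathcal K$ to be closed, invariant and semialgebraic, to have dimension at most $c$, and to contain no non-zero fixed vector. A pair $(y,t)$ *passes* the test if it is mapped to $0$.

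**Lemma 3.2.** *Consider finitely many tests of total cost $c$ and a continuous shift-invariant map $T:\mathcal Y\times Q\to Q$. There are a pair $(y,t)$ and a window $W$ such that $(y,t)$ passes all tests, $T(y,t)=t$, and at most $3n(c+m+2)/p$ tracks of $y$ miss $W$.*

Both lemmas are proved in Appendix A.

**Two Basic Tests.** Let $\varphi:\mathbb Z_p\to\mathbb R$ depend continuously and equivariantly on $(y,t)$. We can require $\varphi$ to be *constant* at cost $p$, using the map $\varphi-\mathbb E\varphi$.

For $1\le K<n$, put $H=\lfloor Kp/n\rfloor<p$. Call $\varphi$ *$K$-smooth* if $\sum_s\varphi(s)\exp(2\pi\mathrm i ks/p)=0$ for $k=1,\dots,H$. These Fourier coefficients form a test of cost $2Kp/n$. If $\varphi\ge0$ is $K$-smooth, then every window $W$ satisfies

$$|\mathbb E_W\varphi-\mathbb E\varphi|\le \mathbb E\varphi/K.\tag{1}$$

To see this, we use Selberg's polynomials [Montgomery 1994, Chapter 1]. For every arc $J\subseteq\mathbb R/\mathbb Z$ there are trigonometric polynomials $S^-\le\mathbf 1_J\le S^+$ of degree at most $H$ with $\int S^\pm=|J|\pm1/(H+1)$. Take an arc of length $n/p$ that contains $s/p$ exactly for $s\in W$. Smoothness gives
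$$\sum_s\varphi(s)S^\pm(s/p)=\Big(n\pm\frac p{H+1}\Big)\mathbb E\varphi .$$
These two numbers enclose $n\,\mathbb E_W\varphi$, and $p/(H+1)<n/K$, which proves (1).

### 3.2 EF1 Allocations for Few Distinct Valuations

**Options.** For $(y,t)\in\mathcal Y\times Q$, a bundle $S$ and a slot $s$, define

$$a_i(S)=\langle v_i(S)-t_i\rangle,\qquad q(S)=1-\max_i a_i(S),\qquad \mu_s(S)=1-\max_{x\in M}|\mathbf 1_S(x)-y_x(s)|.$$

These measure, respectively, how far $S$ is acceptable to $i$, unenvied, and available at $s$. Since values are integers,

$$a_i(S)>0\ \text{ and }\ a_i(S')<1\quad\Longrightarrow\quad v_i(S)\ge v_i(S').\tag{2}$$

Also,

$$\mu_s(S)>0\iff\{x:y_x(s)=1\}\subseteq S\subseteq\{x:y_x(s)>0\}.\tag{3}$$

The strengths of the *good option* and the *chore option* of agent $i$ at slot $s$ are

$$g_i(s)=\max_{(B,A)}\min\{\mu_s(B),\mu_s(A),q(B),a_i(A)\},$$
$$c_i(s)=\max_{(B,A)}\min\{\mu_s(B),\mu_s(A),a_i(B),q(A)\},$$

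where $(B,A)$ ranges over all pairs with $B\subseteq A\subseteq M$ and $|A\setminus B|\le1$. Put

$$G_i=\max_s g_i(s),\qquad C_i=\max_s c_i(s),\qquad\gamma_i=\max\{G_i,C_i\},\qquad\gamma=\min_i\gamma_i.$$

All these quantities are continuous in $(y,t)$, and the last four are shift-invariant. We first show that the thresholds can give every agent an option.

**Lemma 3.3.** *Given finitely many tests of total cost $c$, there are a pair $(y,t)$ passing them and a window $W$ such that $\gamma_i=\gamma>0$ for all $i$, and at most $3n(c+p+m+2)/p$ tracks miss $W$.*

*Proof.* Define
$$\sigma(s)=\max_S\min\{\mu_s(S),1-q(S)\}-\max_S\min\{\mu_s(S),q(S)\}.$$
Some $S$ has $\mu_s(S)\ge1/2$, so at least one of the two maxima is at least $1/2$. Add the test that $\sigma$ is constant.

Let $\bar\gamma$ be the average of $\gamma_i$ over the $d$ distinct valuations, and let $\Delta_i=\gamma_i-\bar\gamma+\mathbb E\sigma$. Let $T$ replace each $t_i$ by the point of $[-V,V]$ closest to $t_i+\Delta_i$, and apply Lemma 3.2. At the resulting pair, $\Delta_i>0$ implies $t_i=V$, and $\Delta_i<0$ implies $t_i=-V$.

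Suppose $\mathbb E\sigma>0$. An agent maximizing $\gamma_i$ has $\Delta_i>0$, so $t_i=V$, $a_i\equiv0$ and $\gamma_i=0$. Then every $\gamma_j$ is zero, every $\Delta_j$ is positive, and every threshold equals $V$. This gives $q\equiv1$ and $\sigma<0$, a contradiction. Hence $\mathbb E\sigma\le0$.

If some $\Delta_i$ were negative, we would have $a_i\equiv1$, $q\equiv0$ and $\sigma>0$. So all $\Delta_i$ are non-negative. Their average over the distinct valuations is $\mathbb E\sigma\le0$. Therefore $\sigma\equiv0$ and all $\gamma_i$ are equal.

Fix a slot $s$. Both maxima in $\sigma(s)$ are positive. By (3), there is a sequence of bundles with $\mu_s>0$, changing by one item at a time, that starts at a bundle with $q>0$ and ends at one with $q<1$. It contains equal or consecutive bundles $S',S$ with $q(S')>0$ and $q(S)<1$. Some agent $i$ has $a_i(S)>0$, so $g_i(s)>0$ or $c_i(s)>0$. Thus $\gamma>0$. ∎

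**From Options to an EF1 Allocation.** Combining options carelessly gives only $\mathrm{EF1}^c_g$, since an agent who needs to remove her own chore may envy a bundle from which a good must also be removed. A common cutoff prevents this.

**Lemma 3.4.** *Let $\vartheta\ge0$, and let $i\mapsto s_i$ be a bijection from $N$ to a window $W$. Suppose that*

- *$g_i(s_i)>\vartheta$ for each agent with $G_i>\vartheta$, and*
- *$c_i(s_i)>0$ for each agent with $G_i\le\vartheta$.*

*Then there is an EF1 partial allocation in which an item is unallocated only if its track misses $W$.*

*Proof.* Call the two kinds of agents *good-removers* and *chore-removers*. Let $(B_i,A_i)$ attain $g_i(s_i)$ for a good-remover, and $c_i(s_i)$ for a chore-remover. Give $A_i$ to agent $i$. By (3), the bundles are disjoint and cover every item whose track does not miss $W$.

Let $i$ be a good-remover, so that $a_i(A_i)>0$. For any $j$, one of $A_j,B_j$ has $q>0$ and hence $a_i<1$. By (2), agent $i$ values $A_i$ at least as much as that bundle.

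Let $i$ be a chore-remover, so that $a_i(B_i)>0$. We claim that $a_i(A_j)<1$ for all $j$. If $j$ is a chore-remover, this follows from $q(A_j)>0$. If $j$ is a good-remover and $a_i(A_j)=1$, the pair $(B_j,A_j)$ shows that $g_i(s_j)\ge g_j(s_j)>\vartheta$, contradicting $G_i\le\vartheta$. Now (2) gives $v_i(B_i)\ge v_i(A_j)$ for all $j$. ∎

**Theorem 3.1.** *If the agents have $d$ distinct valuations, there is an EF1 partial allocation with at most $3n(2d+1)$ unallocated items.*

*Proof.* Require $g_i$ and $c_i$ to be constant for each distinct valuation, at total cost $2dp$, and apply Lemma 3.3. If $G_i>0$, then $g_i$ is positive at every slot. Otherwise $c_i\equiv\gamma>0$. So Lemma 3.4 applies with $\vartheta=0$ and any bijection. At most $3n(2d+1)+3n(m+2)/p$ items are unallocated, and the last term is less than $1$ for large $p$. ∎

### 3.3 EF1 Allocations in the General Case

To improve on the quadratic bound that Theorem 3.1 gives for $d=n$, we no longer ask that every agent have an option at every slot. Set

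$$K=\lceil n^{1/3}\rceil,\qquad b=n/K,\qquad h=\lceil20b\rceil,\qquad D=\big\lceil\sqrt{40h}\,\big\rceil,\qquad\eta=\frac1{3K(n+1)}.$$

Assume that $n$ is large enough that $10\le K<n$ and $D<2h\le n$. Fix a *reserve* $Z\subseteq N$ of $h$ agents, and let $O=N\setminus Z$.

**Profiles.** We define the tests on the open set where $\gamma>0$. They will be bounded there for fixed $p$. Multiplying them by $\gamma$ and extending by zero therefore gives tests on all of $\mathcal Y\times Q$, with the same zeros where $\gamma>0$.

The *profiles* $\varphi_i^+$ and $\varphi_i^-$ of agent $i$ are the functions
$$(g_i(s)-G_i+\eta\gamma)_+\qquad\text{and}\qquad(c_i(s)-C_i+\eta\gamma)_+,$$
each rescaled to have average $1$. Neither function is identically zero, so the profiles are continuous in $(y,t)$. The *level* of agent $i$ is $\ell_i=G_i/\gamma$. For $j=0,\dots,3K-1$, put $r_{ij}=\langle3K\ell_i-j\rangle$. List the $2h$ profiles of the reserve as $\psi_1,\dots,\psi_{2h}$.

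**Tests.** We impose the following conditions.

**(T1)** Every profile is $K$-smooth. This costs $4Kp$.

**(T2)** For $X\in\{O,Z\}$ and every $j$, the functions $\sum_{i\in X}r_{ij}\varphi_i^+$ and $\sum_{i\in X}(1-r_{ij})\varphi_i^-$ are constant. This costs $12Kp$.

**(T3)** The function $\sum_k\psi_k$ is constant, and every product $\psi_k\psi_l$ is $10$-smooth. This costs at most $p+80h^2p/n$.

**(T4)** Let $\tau(s)$ be the $(D+1)$-th largest of $\psi_1(s),\dots,\psi_{2h}(s)$. Each function $(\psi_k-\tau)_+$ is constant.

These functions are the rows of a $2h\times p$ matrix with at most $D$ non-zero entries per column. Such matrices form a finite union of subspaces of dimension $Dp$. Subtracting the row averages gives a single test of cost $Dp$.

**(T5)** Let $Y$ be the $2h\times p$ matrix with entries $\psi_k(s)-1$. Let $\Sigma=YY^{\mathsf T}/p$, and let $\lambda$ be its $(D+1)$-th largest eigenvalue. We require $(\Sigma-\lambda\,\mathrm{Id})_+\,Y=0$, where the positive part is applied to the eigenvalues.

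This expression is continuous, and it is equivariant because $\Sigma$ is shift-invariant. Its values have zero row sums and rank at most $D$. It is therefore a test of cost $D(p+2h)$.

Fix a pair $(y,t)$ and a window $W$ given by Lemma 3.3 for these tests. The next lemma chooses the cutoff.

**Lemma 3.5.** *There is $\theta\in(0,1)$ with the following properties. Put $\varphi_i=\varphi_i^+$ if $\ell_i>\theta$, and $\varphi_i=\varphi_i^-$ otherwise.*

*(a) If $\varphi_i(s)>0$, then $g_i(s)>\theta\gamma$ when $\ell_i>\theta$, and $c_i(s)>0$ when $\ell_i\le\theta$.*

*(b) For $X\in\{O,Z\}$ and every slot $s$, we have $|X|-b\le\sum_{i\in X}\varphi_i(s)\le|X|+b$.*

*Proof.* The $K$ intervals $\big(\frac{j-1}{3K},\frac{j+2}{3K}\big)$, for $j=1,4,\dots,3K-2$, are disjoint. Choose $j$ so that its interval contains the levels of at most $b$ agents. Cut $\big[\frac j{3K},\frac{j+1}{3K}\big]$ into $n+1$ pieces of length $\eta$. The interior $(\theta,\theta+\eta)$ of some piece contains no level.

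For (a), suppose $\varphi_i(s)>0$. If $\ell_i>\theta$, then $\ell_i\ge\theta+\eta$, so $g_i(s)>G_i-\eta\gamma\ge\theta\gamma$. If $\ell_i\le\theta$, then $G_i<\gamma=\gamma_i$. Hence $C_i=\gamma$ and $c_i(s)>(1-\eta)\gamma>0$.

For (b), note that $r_{i,j+1}\le\mathbf 1[\ell_i>\theta]\le r_{i,j-1}$, and that the outer terms differ for at most $b$ agents. Using (T2) and the fact that profiles have average $1$,
$$\sum_{i\in X}\varphi_i(s)\le\sum_{i\in X}\big(r_{i,j-1}\varphi_i^+(s)+(1-r_{i,j+1})\varphi_i^-(s)\big)=\sum_{i\in X}(1+r_{i,j-1}-r_{i,j+1})\le|X|+b.$$
Exchanging $j-1$ and $j+1$ gives the lower bound. ∎

For $I\subseteq N$, write $\varphi_I=\sum_{i\in I}\varphi_i$. The last two tests ensure that no part of the reserve concentrates its options on too few slots.

**Lemma 3.6.** *If $J\subseteq Z$ and $|J|\le h/2$, then $\mathbb E_W\varphi_J^2\le0.66\,h|J|$.*

*Proof.* By (T3), $\sum_k\psi_k\equiv2h$, so $0\le\tau\le2h/(D+1)$. By (T4), the function $(\psi_k-\tau)_+$ equals its average, which is at most $\mathbb E\psi_k=1$. Thus $\psi_k\le1+2h/(D+1)$, and
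$$\Sigma_{kk}=\mathbb E\psi_k^2-1\le\max_s\psi_k(s)-1\le\frac{2h}{D+1}.$$

By (T5), $(\Sigma-\lambda\,\mathrm{Id})_+\Sigma=0$. Since $\lambda\ge0$, no eigenvalue of $\Sigma$ exceeds $\lambda$. The largest eigenvalue therefore has multiplicity at least $D+1$, and
$$\|\Sigma\|\le\frac{\operatorname{tr}\Sigma}{D+1}\le\frac{4h^2}{(D+1)^2}\le\frac h{10}.$$

The function $\varphi_J$ is a sum of $|J|$ of the $\psi_k$, with distinct indices. Hence
$$\mathbb E\varphi_J^2\le|J|^2+h|J|/10\le0.6\,h|J|.$$
Finally, $\varphi_J^2$ is $10$-smooth by (T3), so (1) proves the claim. ∎

**Lemma 3.7.** *There is a bijection $i\mapsto s_i$ from $N$ to $W$ with $\varphi_i(s_i)>0$ for all $i$.*

*Proof.* We verify Hall's condition. Fix $I\subseteq N$, and let $\nu n$ be the number of slots of $W$ at which $\varphi_I>0$. We must show that $|I|\le\nu n$. By (T1) and (1), each $\mathbb E_W\varphi_i$ lies between $1-1/K$ and $1+1/K$.

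First consider the agents outside the reserve. Lemma 3.5(b) and $h\ge2b$ give
$$(1-1/K)\,|I\cap O|\le\nu(n-h+b)\le\nu n(1-1/K).$$
In particular $|I\cap O|/K\le\nu b$. Adding this to the first inequality yields
$$|I\cap O|\le\nu(n-h+2b).\tag{4}$$
Wherever $\varphi_I=0$, we have $\varphi_{O\setminus I}\ge n-h-b$. Hence $(1+1/K)|O\setminus I|\ge(1-\nu)(n-h-b)$, which implies
$$|O\setminus I|\ge(1-\nu)(n-h-2b).\tag{5}$$

*Case 1: $|I\cap Z|\le h/2$.* Let $J=I\cap Z$. By Cauchy–Schwarz and Lemma 3.6,
$$(0.9|J|)^2\le(\mathbb E_W\varphi_J)^2\le\nu\,\mathbb E_W\varphi_J^2\le0.66\,\nu h|J|.$$
Thus $|J|\le0.9\,\nu h\le\nu(h-2b)$. Adding (4) gives $|I|\le\nu n$.

*Case 2: $|I\cap Z|>h/2$.* Let $J=Z\setminus I$. Wherever $\varphi_I=0$, Lemma 3.5(b) gives $\varphi_J\ge h-b\ge0.95h$. By Lemma 3.6,
$$(1-\nu)(0.95h)^2\le0.66\,h|J|.$$
Thus $|J|\ge1.1(1-\nu)h\ge(1-\nu)(h+2b)$. Adding (5) gives $n-|I|\ge(1-\nu)n$. ∎

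**Theorem 3.2.** *There is an absolute constant $C$ such that every instance with $n$ agents and arbitrary valuations has an EF1 partial allocation with at most $Cn^{4/3}$ unallocated items.*

*Proof.* The finitely many values of $n$ excluded at the start of this subsection are covered by Theorem 3.1 with $d\le n$. For all other $n$, Lemmas 3.5(a) and 3.7 provide the hypotheses of Lemma 3.4 with $\vartheta=\theta\gamma$. By Lemma 3.3 and the costs of (T1)–(T5), the number of unallocated items is at most
$$3n\Big(2+16K+\frac{80h^2}n+2D\Big)+\frac{3n(2hD+m+2)}p.$$
The last term is less than $1$ for large $p$. Each of $K$, $h^2/n$ and $D$ is $O(n^{1/3})$. ∎

## 4 Non-negative Valuations

Under non-negative valuations no bundle is worse than the empty one, so one might hope to do without chore-removers. We show that this is impossible. The construction starts from a continuous instance in which every envy-free division has at least two bundles that improve when they shrink.

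**A Three-agent Gadget.** Let $\operatorname{sat}(r)=\max\{-1,\min\{1,r\}\}$. For $r>0$, put
$$\alpha(r)=\operatorname{sat}\big(3+\tfrac12\ln r\big),\qquad\beta(r)=\operatorname{sat}\big(1+\tfrac12\ln r\big).$$
Define $F_1(x)=x\,\alpha(|x|)$ and $F_2(x)=x\,\beta(|x|)$, with value $0$ at $x=0$. Both functions equal $x$ for $|x|\ge1$ and equal $-x$ near $0$, and both are at most $|x|$ in absolute value. Let $F_0$ be the continuous function that equals $x$ for $|x|\ge7$, equals $-7$ on $[-7,6]$, and is affine on $[6,7]$.

Consider three bundles with real parameters $x_1,x_2,x_3$, where indices are taken modulo $3$. For $k\in\{0,1,2\}$, agent $i$ values bundle $i+k$ at $F_k(x_{i+k})$.

**Lemma 4.1.** *If $x_1+x_2+x_3=0$ and the three bundles have an envy-free assignment, then $x_1=x_2=x_3=0$.*

The proof is in Appendix B.

**Valuations Depending on Size.** Let $f:[0,5100]\to\mathbb R$ be the piecewise linear function with the following breakpoints.

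| $w$ | $0$ | $120$ | $980$ | $1020$ | $3940$ | $4060$ | $5100$ |
|---|---|---|---|---|---|---|---|
| $f(w)$ | $-100$ | $20$ | $-20$ | $20$ | $-60$ | $60$ | $40$ |

Its three *ascents* are $[0,120]$, $[980,1020]$ and $[3940,4060]$. On the $j$-th ascent $f(w)=w-z_j$, where $(z_1,z_2,z_3)=(100,1000,4000)$. Note that $z_1+z_2+z_3=5100$. On each remaining interval, $f$ is strictly decreasing.

Obtain $f_i$ from $f$ by setting $f_i(z_{i+k}+x)=F_k(x)$ for $|x|\le7$ and $k\in\{0,1,2\}$. Each $f_i$ is continuous and at least $-100$.

**Lemma 4.2.** *Let $w_1,w_2,w_3\ge0$ sum to $5100$ and satisfy $f_i(w_i)\ge f_i(w_j)$ for all $i,j$. Then at least two of the $w_i$ lie outside the ascents, or $(w_1,w_2,w_3)$ is a permutation of $(z_1,z_2,z_3)$.*

*Proof.* Assume that two of the sizes lie in ascents.

If both lie in the first, the remaining size is at least $4860$. Everyone values it at $40$ or more and values the other two at $20$ or less, so there is envy. If both lie in the second, the remaining size is in $[3060,3140]$. Everyone values it below $-20$ and values the other two at $-20$ or more, so again there is envy. They cannot both lie in the third, since their sum would exceed $5100$.

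So they lie in different ascents. We can then write the three sizes, in some order, as $z_j+x_j$ with $\sum_jx_j=0$ and $|x_j|\le160$. Whenever $7<|x_j|\le160$, every agent's value for $z_j+x_j$ has the sign of $x_j$.

If some $|x_j|>14$, then one offset exceeds $7$ and another is below $-7$, which causes envy. Hence all $|x_j|\le14$. In this range the values are those of the gadget, and Lemma 4.1 applies. ∎

**Theorem 4.1.** *There is $\delta>0$ such that, for all sufficiently large $m$, some instance with three agents, $m$ items and non-negative valuations has the following property. No partial allocation with at most $\delta m$ unallocated items is envy-free up to $\delta m$ goods.*

*Proof.* Let $M=[m]$ and
$$v_i(S)=100+f_i\Big(\frac{5100\,|S|}m\Big)+\varepsilon\sum_{x\in S}2^x.$$
Choose $\varepsilon>0$ so that $\varepsilon2^{m+1}$ is smaller than $1/m$ and than every positive difference between numbers of the form $f_i(5100k/m)$. Then $v_i(\emptyset)=0$, and each $v_i$ is non-negative and injective. Replacing values by their ranks, starting from $0$, gives an equivalent integral instance.

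If no $\delta$ works, there is a sequence with $m\to\infty$ of allocations that omit $o(m)$ items and are envy-free up to $o(m)$ goods. Along a subsequence, $5100|A_i|/m$ converges to some $w_i$ for each $i$. By continuity, the limits satisfy the hypotheses of Lemma 4.2. In both cases below, we consider allocations sufficiently far along the subsequence.

Suppose that $w_i$ and $w_j$ lie outside the ascents, with $i\ne j$. Then agents $i$ and $j$ agree on the values of $A_i$ and $A_j$, and these values differ. So one of them envies the other. Removing $o(m)$ items from the envied bundle only raises its value, a contradiction.

Otherwise, let $S_j$ be the bundle whose scaled size tends to $z_j$. Agent $j$ does not own $S_j$, because $F_0(0)<F_1(0)=F_2(0)$. Since $F_1(x)=F_2(x)=-x$ near $0$, the two agents other than $j$ give $S_j$ a common value $u_j$. The numbers $u_1,u_2,u_3$ are distinct, because any two of them are one agent's values for different bundles.

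Let $u_j$ be the smallest, let $i$ own $S_j$, and let $l$ be the third index. Then $i$ envies $S_l$. Again, removing $o(m)$ items from $S_l$ only raises its value for her, a contradiction. ∎

**Remark 4.1.** Adding a large constant to the value of every non-empty bundle preserves all comparisons, so the valuations in Theorem 4.1 can be taken subadditive. Three is the least possible number of agents. With two, the first agent can split the items using the result of Hosseini et al. [2025] for her own valuation, and the second can choose her preferred bundle.

## 5 Conclusions

We have shown that EF1 is attainable for all valuations and any number of agents, at the price of $O(n^{4/3})$ unallocated items. We have also shown that non-negativity does not make chore removal unnecessary.

These results do not settle whether complete EF1 allocations exist for non-negative valuations, since Theorem 4.1 only excludes guarantees that remove items from the envied bundle alone. We prove no lower bound on the number of unallocated items needed for EF1, and it would be interesting to know whether $O(n)$ suffices. Our existence proofs also give no efficient algorithm.

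## A Missing Proofs from Section 3

We use two standard facts from equivariant topology; see tom Dieck [1987].

**(F1)** A free $\mathbb Z_p$-CW complex of dimension at most $e$ maps equivariantly to any non-empty $(e-1)$-connected $\mathbb Z_p$-space.

**(F2)** Consider an equivariant self-map of the unit sphere of an orthogonal $\mathbb Z_p$-representation. If the fixed subsphere is non-empty and the map restricts to the identity on it, then the degree of the map is congruent to $1$ modulo $p$.

### A.1 Proof of Lemma 3.1

Let $\mathcal T_r$ be the space of tracks that miss at most $r$ windows. It is shift-invariant. We first show that the inclusion $\mathcal T_r\subseteq\mathcal T_{r+3n}$ is null-homotopic.

Number the slots $1,\dots,p$, and let $u^0$ be the indicator of the multiples of $n$ in this range. This is a track. It can miss only the $n-1$ windows that wrap around from $p$ to $1$. For $u\in\mathcal T_r$ and $\xi\in[0,p+n]$, define
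$$u_\xi(s)=u(s)\,\langle s-\xi\rangle+u^0(s)\,\langle\xi-n-s+1\rangle.$$
This is continuous in $(u,\xi)$, equals $u$ at $\xi=0$, and equals $u^0$ at $\xi=p+n$.

Suppose that the first term is positive at $s$ and the second at $s'$. Then $s>\xi>s'+n-1$, so $s-s'\ge n$. Also $s'+p-s\ge s'\ge n$. The two slots therefore share no window, and $u_\xi$ is a track.

A non-wrapping window within $\{s\le\xi-n\}$ is not missed by $u_\xi$. One within $\{s\ge\xi+1\}$ is missed only if $u$ misses it. Every other non-wrapping window contains one of the at most $n+1$ integers in $(\xi-n,\xi+1)$, and there are at most $2n$ such windows. Adding the wrapping windows gives $u_\xi\in\mathcal T_{r+3n}$, as required.

Now let $E$ be the join of $e+1$ copies of $\mathbb Z_p$, a free $(e-1)$-connected simplicial complex. We construct an equivariant map from $E$ to the space of tracks that sends the $k$-skeleton into $\mathcal T_{3n(k+1)}$. Send one vertex of each orbit to $u^0$, and the others to its shifts. Inductively, choose one $k$-simplex from each orbit. Its boundary is mapped into $\mathcal T_{3nk}$, so the null-homotopy extends the map over the simplex inside $\mathcal T_{3n(k+1)}$. Extend over the rest of the orbit by shifting.

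Applying this map coordinatewise gives an equivariant map $E^m\to\mathcal Y$. A point of the $e$-skeleton of $E^m$ lies in a product of simplices whose dimensions sum to at most $e$. Its image therefore has loss at most $3n(e+m)$. This skeleton is $(e-1)$-connected because $E^m$ is, so (F1) completes the proof. ∎

### A.2 Proof of Lemma 3.2

Let $\mathcal K$ be the product of the cones of the tests, and let $k\le c$ be its dimension. Its unit vectors form a compact semialgebraic set of dimension at most $k-1$. The action on this set is free, since $p$ is prime and there are no fixed points. The quotient is compact and semialgebraic, hence triangulable, and a triangulation lifts to a free $\mathbb Z_p$-CW structure.

Let $L$ be the plane with $\mathbb Z_p$ acting by rotations through multiples of $2\pi/p$. Let $R$ be a sum of copies of $L$ with $k\le\dim R\le k+1$. By (F1) and radial extension, there is a continuous equivariant map $\mathcal K\to R$ that vanishes only at $0$.

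Put $U=R\oplus L$. Its unit sphere $S(U)$ is a free $\mathbb Z_p$-CW complex of dimension at most $c+2$. Lemma 3.1 maps it equivariantly to schedules of loss at most $3n(c+m+2)$. By averaging over the $p$ windows, each such schedule has a window missed by at most $3n(c+m+2)/p$ tracks.

Composing these maps with the tests and with $T$, we obtain an equivariant map $\Phi:S(U)\times Q\to R$ and an invariant map $T':S(U)\times Q\to Q$. It remains to find $(u,t)$ with $\Phi(u,t)=0$ and $T'(u,t)=t$.

Suppose there is none. Let $\hat t$ denote the point of $Q$ nearest to $t\in2Q$, and let $B(U)$ be the unit ball of $U$. For $u\in S(U)$ and $\rho\in[0,1]$, define
$$\Psi(\rho u,t)=\big(\rho\,\Phi(u,\hat t),\ t-\rho\,T'(u,\hat t)\big)\in R\oplus\mathbb R^d.$$
This map is continuous and equivariant on $B(U)\times2Q$. It has no zero with $t\in\partial(2Q)$, because $\rho T'\in Q$. It has no zero with $\rho=1$, by our assumption. So it does not vanish on the sphere $\partial(B(U)\times2Q)$.

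Restrict $\Psi$ to $\partial(B(R)\times2Q)$. This sphere has smaller dimension than the previous one, so the restriction is null-homotopic in $(R\oplus\mathbb R^d)\setminus\{0\}$. After radial normalization of domain and range, it is an equivariant self-map of $S(R\oplus\mathbb R^d)$ of degree $0$. But $\Psi(0,t)=(0,t)$, so this self-map is the identity on the fixed subsphere. This contradicts (F2). ∎

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.1

Suppose that $\rho=\max_j|x_j|>0$ and that an envy-free assignment exists.

*Case 1: $\rho\le6$.* Agent $i$ values bundle $i$ at $-7$ and the other bundles at $-6$ or more. So either every agent $i$ receives bundle $i+1$, or every agent $i$ receives bundle $i+2$. Consequently, the three numbers $F_1(x_j)-F_2(x_{j+1})$ are all non-negative or all non-positive.

Write $\alpha=\alpha(\rho)$ and $\beta=\beta(\rho)$, and note that $\max\{|\alpha|,|\beta|\}=1$. The numbers $e_j=\alpha x_j-\beta x_{j+1}$ sum to zero. Since $\sum_jx_jx_{j+1}=-\frac12\sum_jx_j^2$,
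$$\sum_je_j^2=(\alpha^2+\alpha\beta+\beta^2)\sum_jx_j^2\ge\frac34\cdot\frac32\,\rho^2.$$
Any zero-sum triple satisfies $\sum_je_j^2\le6(\max_je_j)^2$, and likewise with the minimum. Hence $\max_je_j>0.4\rho$ and $\min_je_j<-0.4\rho$.

On the other hand, for $0<|x|\le\rho$, both $|F_1(x)-\alpha x|$ and $|F_2(x)-\beta x|$ are at most
$$\frac{|x|}2\ln\frac\rho{|x|}\le\frac\rho{2\exp(1)}<0.2\rho,$$
and both vanish at $x=0$. So each $F_1(x_j)-F_2(x_{j+1})$ is within $0.4\rho$ of $e_j$. One of these three numbers is therefore positive and another is negative, a contradiction.

*Case 2: $\rho>6$.* Let $x_k>3$ be a largest coordinate, $x_l<-3$ a smallest, and $x_o$ the remaining one. The two agents other than $k$ value bundle $k$ positively and bundle $l$ negatively. So agent $k$ must receive bundle $l$, which she values at $x_l$.

She values bundle $o$ at $x_o$ if $|x_o|\ge1$, and at $-1$ or more otherwise. Since she does not envy it, $x_o=x_l$. But then both other agents value bundles $l$ and $o$ negatively, and both must receive bundle $k$. This is impossible. ∎
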